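# Modified policy iteration algorithms can visit every policy in discounted dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feinberg, Huang and Scherrer showed that optimistic policy iteration can remain at one nonoptimal policy for arbitrarily many iterations. This note shows that it can be as bad as exhaustive search even if repeated policies are not counted. For every fixed discount factor and every algorithm covered by their theorem, including value iteration, modified policy iteration and λ-policy iteration, the worst-case number of distinct policies on problems with $m$ state–action pairs is $\Theta(3^{m/3})$. This is also the order of the largest possible number of policies. With two actions per state, every policy can be visited, the optimal one last. We also determine exactly which evaluation schedules admit an iteration bound polynomial in $m$.

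*Keywords:* Markov decision process; modified policy iteration; value iteration; strongly polynomial; lower bound

## 1. Introduction

Value iteration (VI) and Howard's policy iteration (PI) solve a discounted Markov decision process (MDP) by alternately choosing a greedy policy and evaluating it. VI evaluates for one step, and PI evaluates exactly. Between them lie modified policy iteration (MPI) [14], λ-policy iteration (λPI) [2] and optimistic policy iteration [17]. For a fixed discount factor, Ye [21] proved that PI is strongly polynomial. After improvements by Hansen, Miltersen and Zwick [9] and Scherrer [15], its iteration bound is linear in the number $m$ of state–action pairs. VI is weakly polynomial [18], and it is strongly polynomial for computing nearly optimal policies [5], but not for computing optimal ones [6].

Feinberg, Huang and Scherrer [7] extended the last result to *generalized optimistic policy iteration* (G-OPI), provided that no evaluation is exact. Their example has two policies, and the algorithm repeats the wrong one for arbitrarily long. This leaves two questions. Is repetition the only obstacle, so that G-OPI passes through few distinct policies, as PI does? And what happens when some of the evaluations are exact?

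In this note we answer both questions for every fixed discount factor. With the help of 24 additional states, G-OPI can be driven through any prescribed list of decisions on any number of states (Theorem 1). This determines the worst-case number of distinct policies up to a constant factor (Corollary 2). On two-action MDPs the algorithm can visit all policies (Theorem 3), whereas PI visits an $O(1/n)$ fraction of them when there are $n$ two-action states [11]. Finally, for an arbitrary schedule, the number of iterations and the number of distinct policies are each polynomially bounded if and only if the $i$th exact evaluation occurs within polynomially many iterations in $i$ (Theorem 4). The main theorem of [7] is the case of Theorem 4 with no exact evaluations.

We remark that the exponential lower bounds for PI [3, 10], recently extended to deterministic MDPs by Zhong and Ye [22], require an undiscounted criterion or a discount factor tending to one. Closer to our work, Balaji et al. [1] simulate programs by VI to prove that the finite-horizon problem is EXPTIME-complete. They do not treat multi-step evaluation or count policies. On the positive side, Graur, Sidford and Tu [8] obtain strongly polynomial algorithms for a fixed discount factor by combining exact evaluations, approximate solvers and action elimination.

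Several of our tools are borrowed. Embedding a signed matrix in a stochastic one goes back to Turakainen [19]; see also [20]. Storing a bit string in a point of a Cantor set is used in [16], two copies of a circuit that feed each other in [4], and a common offset in [1]. The upper bound in Theorem 4 adapts the argument of [9, 15, 21]. The main new ingredient is a mechanism that performs exactly one step of a computation per iteration, whatever the evaluation depth, and that needs only one state per counter.

## 2. Generalized optimistic policy iteration

Section 2.1 fixes the notation. Section 2.2 recalls the algorithm and states the results, whose proofs are in Section 3.

### 2.1. Discounted-reward criterion

An MDP has a finite state set $\mathbb X$, finite nonempty action sets $A(x)$, transition probabilities $p(y|x,a)$ and rewards $r(x,a)$. We write $m=\sum_x|A(x)|$ and fix a discount factor $\beta\in(0,1)$. A *policy* $\phi$ assigns an action $\phi(x)\in A(x)$ to each state. The *score* of action $a$ at state $x$ with respect to $v\in\mathbb R^{\mathbb X}$ is

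$$r(x,a)+\beta\sum_y p(y|x,a)v(y).$$

Let $T_\phi v(x)$ be the score of $\phi(x)$, and let $Tv(x)$ be the largest score at $x$. Both operators are monotone $\beta$-contractions in the maximum norm $\|\cdot\|$. Their fixed points are the expected total discounted reward $v_\phi$ of $\phi$ and the optimal value $v^*=\max_\phi v_\phi$, respectively. A policy is *optimal* if $v_\phi=v^*$, or equivalently if $T_\phi v^*=v^*$; see [13, Ch. 6].

### 2.2. The algorithm

**Algorithm 1** (G-OPI [7]). A *schedule* is a sequence $N_1,N_2,\dots$ of random variables with values in $\{1,2,\dots\}\cup\{\infty\}$. Given $V_0$, iteration $j=1,2,\dots$ selects a policy $\phi^j$ with

$$T_{\phi^j}V_{j-1}=TV_{j-1}.\tag{1}$$

The algorithm stops if $TV_{j-1}=V_{j-1}$. Otherwise it computes

$$V_j=E\big[T_{\phi^j}^{N_j}V_{j-1}\big],\qquad\text{where } T_\phi^\infty v:=v_\phi.\tag{2}$$

VI, MPI, λPI and PI correspond, in this order, to $N_j=1$, finite constants $N_j$, geometric $N_j$ and $N_j=\infty$. The algorithm cannot stop at a nonoptimal policy.

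All results are stated for $V_0=0$, but this choice is immaterial. For any vector $W$, replacing the rewards by

$$r(x,a)+\beta\sum_y p(y|x,a)W(y)-W(x)\tag{3}$$

and $V_0$ by $V_0-W$ subtracts $W$ from every $V_j$ and every $v_\phi$, and preserves all comparisons of actions (cf. [12]). We may therefore choose $V_0$ freely in the proofs.

**Theorem 1.** *Let $k_1,\dots,k_n\ge2$ and $B\ge1$ be integers, and let $\psi^1,\dots,\psi^R$ be any list of elements of $\prod_{x=1}^n\{0,\dots,k_x-1\}$. Put $L=1+2\sum_xk_x$ and $J=2RL$. There are an MDP with positive transition probabilities and nonoptimal policies $\phi^1,\dots,\phi^J$ with the following properties.*

*(i) The MDP has states $x=1,\dots,n$ with $A(x)=\{0,\dots,k_x-1\}$, and 24 further states, which have at most three actions each and 56 actions in total.*

*(ii) $\phi^{2iL}(x)=\psi^i(x)$ for $i=1,\dots,R$ and $x=1,\dots,n$.*

*(iii) G-OPI selects $\phi^1,\dots,\phi^J$ in its first $J$ iterations, without ties in (1), under every schedule satisfying*

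$$P\{N_j\le B\}\ge 1/B,\qquad j=1,\dots,J.\tag{4}$$

Thus a single MDP serves for VI, for MPI with any depths up to $B$, and for λPI with any parameters up to $1-1/B$. Since (iii) covers all schedules satisfying (4), these depths and parameters may even be chosen adaptively during the run.

For a given schedule, let $I(m)$ be the supremum of the index of the first optimal policy selected. Let $D(m)$ be the supremum of the number of distinct policies selected up to that index. Both suprema are over all MDPs with at most $m$ state–action pairs and all ways of breaking ties. Clearly $D(m)\le I(m)$. It is proved in [7] that $I(4)=\infty$ if

$$P\{N_j<\infty\}>0\quad\text{for all } j.\tag{5}$$

**Corollary 2.** *Under (5),*

$$3^{\lfloor(m-56)/3\rfloor}\le D(m)\le3^{m/3}\qquad\text{for all } m\ge59.$$

*On MDPs with $n\ge25$ states and at most $k\ge3$ actions per state, the worst-case number of distinct policies lies between $k^{n-24}$ and $k^n$. The number of policy changes before the first optimal policy is unbounded on MDPs with 25 states.*

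With two actions per state, no constant factor is lost.

**Theorem 3.** *Assume (5), and let $n$ be even. There is an MDP with $n$ two-action states, one single-action state and positive transition probabilities on which G-OPI, without ties, selects each of the $2^n-1$ nonoptimal policies before it first selects the optimal one. The single-action state cannot be omitted.*

Now drop assumption (5). Call iteration $j$ *exact* if $P\{N_j=\infty\}=1$. Let $t_i$ be the index of the $i$th exact iteration, with $t_i=\infty$ if there are fewer than $i$ of them. Let $H$ be the least positive integer with $\beta^H<1-\beta$.

**Theorem 4.** *For every schedule and every $m\ge4$,*

$$t_{\lfloor m/2\rfloor-1}\le I(m)\le t_{Hm}.\tag{6}$$

*Moreover, the following statements are equivalent:*

*(a) $I(m)$ is bounded by a polynomial in $m$;*

*(b) $D(m)$ is bounded by a polynomial in $m$;*

*(c) $t_i$ is bounded by a polynomial in $i$.*

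Suppose, as in [7], that the updates (2) can be computed in strongly polynomial time. Then, for fixed $\beta$, G-OPI finds an optimal policy in a number of arithmetic operations polynomial in $m$ if and only if (c) holds. For instance, exact evaluations at the perfect squares suffice, while exact evaluations only at the powers of two do not.

Unlike the example in [7], our constructions use stochastic transitions. Their data can be taken rational when $\beta$ is rational. We claim no polynomial bound on the bit-size of these data, and for VI such a bound is ruled out by [18].

## 3. Proofs

We first remove the requirement that transition probabilities be nonnegative and sum to one. A *signed system* consists of a finite set $Y$ of coordinates, finite nonempty action sets $A(y)$, arbitrary linear functions $f_{y,a}:\mathbb R^Y\to\mathbb R$, and an initial vector $u_0$. For a policy $\phi$, let $M_\phi$ be the matrix with rows $f_{y,\phi(y)}$. Call $\phi$ *strictly greedy* for $u$ if, for every $y$, the action $\phi(y)$ is the unique maximizer of $f_{y,a}(u)$.

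Let $1\le l_j\le B_j$ be integers. The system *forces $\phi^1,\dots,\phi^J$ with depths in $[l_j,B_j]$* if, for all probability vectors $\pi_j$ on $\{l_j,\dots,B_j\}$, the sequence

$$u_j=\sum_{\nu=l_j}^{B_j}\pi_j(\nu)M_{\phi^j}^\nu u_{j-1}\tag{7}$$

has the property that $\phi^j$ is strictly greedy for $u_{j-1}$ for $j=1,\dots,J$.

**Lemma 5.** *Suppose a signed system forces $\phi^1,\dots,\phi^J$ with depths in $[l_j,B_j]$. Let $q>0$, and let $\phi^*$ be a policy different from $\phi^1,\dots,\phi^{J-1}$. Then there is an MDP with positive transition probabilities, consisting of the states $y\in Y$ with action sets $A(y)$ and one single-action state, whose unique optimal policy is $\phi^*$. On this MDP, G-OPI selects $\phi^1,\dots,\phi^J$ without ties whenever*

$$P\{N_j<l_j\}=0,\qquad P\{N_j\le B_j\}\ge q,\qquad j=1,\dots,J.\tag{8}$$

**Proof.** Call the extra state $*$, let $d=|Y|+1$, and let the transition from $*$ be uniform. Writing $e_{y'}$ for a unit vector and $\mathbf 1$ for the all-ones vector, put

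$$p(y'|y,a)=\frac1d+\varepsilon f_{y,a}(e_{y'}),\qquad p(*|y,a)=\frac1d-\varepsilon f_{y,a}(\mathbf 1)$$

for $y,y'\in Y$. For small $\varepsilon>0$ these are positive and sum to one. For now let all rewards be zero, and let $V_0$ equal $u_0$ on $Y$ and $0$ at $*$.

For a vector $v$, let $\bar v$ be the mean of its entries, and let $\tilde v(y)=v(y)-v(*)$ for $y\in Y$. The score at $*$ is $\beta\bar v$, and the score of $a$ at $y$ is $\beta\bar v+\beta\varepsilon f_{y,a}(\tilde v)$. Hence $\widetilde{T_\phi v}=\beta\varepsilon M_\phi\tilde v$.

Apply (2) with the prescribed policies $\phi^j$ and any schedule satisfying (8). Put

$$S_j=\sum_{\nu=l_j}^{B_j}P\{N_j=\nu\}(\beta\varepsilon)^\nu\ge q(\beta\varepsilon)^{B_j},\qquad \pi_j(\nu)=\frac{P\{N_j=\nu\}(\beta\varepsilon)^\nu}{S_j}.$$

The event $N_j=\infty$ contributes $v_{\phi^j}=0$. Therefore

$$\tilde V_j=S_j\Big(\sum_{\nu=l_j}^{B_j}\pi_j(\nu)M_{\phi^j}^\nu+E_j\Big)\tilde V_{j-1},$$

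where the matrix $E_j$ collects the terms with $B_j<\nu<\infty$. Let $C\ge1$ bound all the operator norms $\|M_\phi\|$. If $\varepsilon C\le1$, then

$$\|E_j\|\le(\beta\varepsilon C)^{B_j+1}/S_j\le\varepsilon C^{B_j+1}/q.$$

Thus $\tilde V_j/(S_1\cdots S_j)=u_j+O(\varepsilon)$ for $j\le J$, uniformly over the schedules, with $u_j$ given by (7).

The vectors $\pi_j$ range over compact sets, so the margins by which $\phi^j$ is strictly greedy for $u_{j-1}$ have a positive lower bound independent of them. Fix $\varepsilon$ small enough. Then, with respect to $V_{j-1}$, the score of $\phi^j(y)$ exceeds every other score at $y$ by a positive amount that is bounded below over all schedules satisfying (8).

Now give reward $-\gamma<0$ to every action not used by $\phi^*$. This makes $\phi^*$ the unique optimal policy. Along the same policies, $V_j$ changes by at most $j\gamma/(1-\beta)$, so for small $\gamma$ all the comparisons remain strict. By induction, G-OPI selects the prescribed policies. It does not stop earlier, because $\phi^1,\dots,\phi^{J-1}$ are nonoptimal. Finally, (3) moves the initial vector to zero. □

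The functions $f_{y,a}$ may also be affine, at the cost of one more single-action coordinate whose value is always 1. Theorem 1 is proved with the following affine system. A small recurrence generates instructions, two copies of it make its progress independent of the evaluation depths, and $n$ counters carry out the instructions.

**Example 1.** Take the data of Theorem 1.

*Instructions.* Slot $s\in\{1,\dots,RL\}$ consists of iterations $2s-1$ and $2s$. Round $i$ consists of slots $(i-1)L+1,\dots,iL$. Each slot has an *address* $x_s\in\{1,\dots,n\}$ and is either active or inactive.

The addresses run through $1,\dots,n$ in odd rounds and through $n,\dots,1$ in even rounds, staying at $x$ for $2k_x$ consecutive slots. In round $i$, the first $k_x+\psi^i(x)-\psi^{i-1}(x)$ of these $2k_x$ slots are active and the rest are inactive, where $\psi^0=0$. The one remaining slot, which ends the round, is inactive and repeats the preceding address. Thus $|x_{s+1}-x_s|\le1$, and

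$$\#\{s<iL:\ s\text{ is active and } x_s=x\}=ik_x+\psi^i(x).\tag{9}$$

*The recurrence.* Let $z$ have the eleven coordinates $g,g',h,h',\alpha,\sigma,\sigma',\tau,\tau',\theta,o$. Define the affine functions

$$\xi=g'-g/3-3,\qquad b=(h'-h/3-2)/2.$$

Let $F$ be the map that performs the following updates simultaneously:

$$\begin{aligned}
&g\leftarrow3|g|-9,\qquad g'\leftarrow|g+1|,\qquad h\leftarrow3|h|-9,\qquad h'\leftarrow|h+1|,\\
&\alpha\leftarrow\alpha+\xi/2,\qquad \sigma\leftarrow\sigma+\max\{0,\ \alpha-(n+1)(1-b)\},\qquad \tau\leftarrow\tau+b,\\
&\sigma'\leftarrow\sigma,\qquad\tau'\leftarrow\tau,\qquad\theta\leftarrow\theta+1,\qquad o\leftarrow0.
\end{aligned}$$

Each component has the form $F_y=\max_aF_{y,a}$ with $F_{y,a}$ affine. Five components have two pieces, and the other six have one.

We choose an orbit $z_{-1},z_0,\dots,z_J$ of $F$ as follows. Given any signs $\xi_{-1},\dots,\xi_J\in\{-1,1\}$, set $g_J=0$ and

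$$g_{t-1}=\xi_t(g_t+9)/3,\qquad g'_t=|g_{t-1}+1|,\qquad t=J,\dots,-1.$$

By backward induction, $3/2\le|g_{t-1}|\le9/2$, the sign of $g_{t-1}$ is $\xi_t$, and $g_t=3|g_{t-1}|-9$. It follows that

$$\xi(z_t)=|g_{t-1}+1|-|g_{t-1}|=\xi_t.$$

In the same way, $h$ and $h'$ can be chosen so that $b(z_t)$ is any prescribed sequence of bits $b_t$.

Let $b_t=1$ exactly when $t=2s-2$ for an active slot $s$. Since $|x_{s+1}-x_s|\le1$, we can choose $\alpha_{-1}$ and the signs so that $\alpha_{2s-2}=x_s$ for every slot and $1/2\le\alpha_t\le n+1/2$ throughout. At time $-1$, let $\theta=-1$ and $\sigma=\sigma'=\tau=\tau'=o=0$. Then

$$\sigma_{t+1}=\sigma_t+b_t\alpha_t,\qquad\tau_{t+1}=\tau_t+b_t,\qquad\theta_t=t.\tag{10}$$

For $t<J$, every maximum in $F(z_t)$ is attained by exactly one piece. Put $Z=\max_t\|z_t\|$ and $K=B+2Z+2$.

*The two copies.* The signed system has a coordinate $(y,\ell)$ for each of the eleven coordinates $y$ and each $\ell\in\{0,1\}$. For a vector $u$, write

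$$\omega^\ell=u(o,\ell),\qquad z^\ell(y)=u(y,\ell)-\omega^\ell.$$

At $(y,\ell)$ there is one *hold* action, and there is one *load* action for each piece of $F_y$. Their functions are

$$\text{hold: }\ u(y,\ell)+1,\qquad\quad\text{load } a\text{: }\ F_{y,a}(z^{1-\ell})+\omega^{1-\ell}/2.$$

This gives 22 coordinates with at most three actions each and $2(11+16)=54$ actions in total. Their initial values are determined by $z^0=z_0$, $z^1=z_{-1}$, $\omega^0=B-2^JK$ and $\omega^1=2\omega^0+1$.

*The counters.* The remaining coordinates are $x=1,\dots,n$, with $u_0(x)=0$. The $n\times n$ matrix

$$G(x,x')=(k_x-1)\max\{0,\ x'-x+\tfrac12\}$$

is triangular with positive diagonal. Define the following affine functions of $u$:

$$\begin{aligned}
c&=G^{-1}(u(1),\dots,u(n))^{\mathsf T},\\
\rho_x&=z^1(\sigma)-z^0(\sigma')-(x-\tfrac12)\big(z^1(\tau)-z^0(\tau')\big),\\
w_x&=c_x-\frac{k_x}{2L}\big(z^0(\theta)+2\big)-\frac J4\big(1+z^0(\theta)-z^1(\theta)\big).
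\end{aligned}$$

For a small $\delta>0$ to be chosen, action $a\in\{0,\dots,k_x-1\}$ at $x$ has the function

$$f_{x,a}(u)=u(x)+a\rho_x+\delta\,(aw_x-a^2/2).\tag{11}$$

This completes the example. □

**Proof of Theorem 1.** We show that Example 1 forces, with depths in $[1,B]$, a sequence of policies satisfying (ii).

*Step 1: the copies perform one step of $F$ per iteration.* The functions at the 22 coordinates $(y,\ell)$ do not involve the counters. We claim that for $0\le t\le J$ and $\ell=t\bmod2$, the vector $u_t$ satisfies

$$z^\ell=z_t,\qquad z^{1-\ell}=z_{t-1},\qquad\omega^{1-\ell}=2\omega^\ell+1,\qquad\omega^\ell\le B-2^{J-t}K.\tag{12}$$

This is true for $t=0$. Suppose it is true for some $t<J$. In particular, $\omega^\ell\le-2Z-2$.

At $(y,\ell)$, holding gives $z_t(y)+\omega^\ell+1$, while the best load gives $z_t(y)+\omega^\ell+1/2$. Hence copy $\ell$ strictly prefers to hold.

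At $(y,1-\ell)$, holding gives $z_{t-1}(y)+2\omega^\ell+2$, while the unique best load gives $z_{t+1}(y)+\omega^\ell/2$. The second number exceeds the first by at least $-2Z-2-3\omega^\ell/2>0$. Hence copy $1-\ell$ loads, using actions that depend only on $t$.

Apply these actions $\nu$ times, where $1\le\nu\le B$. Every coordinate of copy $\ell$ increases by $\nu$, so $z^\ell$ never changes. Coordinate $(y,1-\ell)$ becomes

$$z_{t+1}(y)+(\omega^\ell+\nu-1)/2,$$

where $\omega^\ell$ is evaluated at $u_t$. Thus (12) holds with $t+1$ in place of $t$ *after each of the applications $\nu=1,\dots,B$*. These conditions define a convex set, so they also hold for the average $u_{t+1}$ in (7). This proves the claim.

*Step 2: the counters when $\delta=0$.* By (10), a vector satisfying (12) with $t$ even has $\rho_x=0$ for all $x$. For $t=2s-1$ it has

$$\rho_x=\sigma_{2s-1}-\sigma_{2s-3}-(x-\tfrac12)(\tau_{2s-1}-\tau_{2s-3})=b_{2s-2}\,(x_s-x+\tfrac12).$$

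Also,

$$w_x=\begin{cases}c_x-k_xs/L-J/2,&t=2s-2,\\ c_x-k_xs/L,&t=2s-1.\end{cases}\tag{13}$$

Consider the auxiliary run in which $\delta=0$ and the action at $x$ is chosen by the following rule. If $\rho_x\ne0$, maximize $a\rho_x$. If $\rho_x=0$, maximize $aw_x-a^2/2$, that is, take the action nearest to $w_x$. We show by induction that these choices are unique and that, at the start of slot $s$, the value $c_x$ is the number of earlier active slots with address $x$. Initially $c=0$.

At the start of iteration $2s-1$ we have $\rho_x=0$. Since $c_x<J/2$, (13) gives $w_x<0$. Every counter therefore selects action 0, which leaves $u(x)$ unchanged however often it is applied. For iteration $2s$ there are two cases.

- If slot $s$ is active, then $\rho_x=x_s-x+1/2\ne0$. Counter $x$ selects $k_x-1$ if $x\le x_s$, and 0 otherwise. The first application adds $G(x,x_s)$ to $u(x)$. By Step 1, $\rho_x=0$ in all later applications, which therefore add nothing. Hence $c_{x_s}$ increases by one and the other entries of $c$ do not change.
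- If slot $s$ is inactive, then $\rho_x=0$ in all applications, and $c$ does not change. Because $c_x$ is an integer and $L$ is odd, $w_x=c_x-k_xs/L$ does not lie in $\mathbb Z+1/2$. The nearest action is therefore unique.

This completes the induction. The resulting policies $\phi^1,\dots,\phi^J$, and the values of $\rho_x$ and $w_x$ at $u_0,\dots,u_{J-1}$, do not depend on the weights $\pi_j$. Slot $iL$ is inactive, and by (9) and (13) we have $w_x=\psi^i(x)$ at the start of iteration $2iL$. Hence (ii) holds.

*Step 3: small positive $\delta$.* Use the same policies in (7), now with $\delta>0$. The two copies, and hence the values $\rho_x(u_t)$, are exactly as before. The values $w_x(u_t)$ are polynomials in $\delta$ and the weights. As $\delta\to0$ they converge, uniformly in the weights, to their values in Step 2.

Take $\delta$ sufficiently small. Where $\rho_x\ne0$, the term $a\rho_x$ decides the comparison in (11). Where $\rho_x=0$, the action nearest to $w_x$ is still unique and is the same as in Step 2. Thus the system forces $\phi^1,\dots,\phi^J$.

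Add the constant coordinate and apply Lemma 5 with $q=1/B$. For $\phi^*$ take any policy that holds in both copies. It differs from every $\phi^j$, so every $\phi^j$ is nonoptimal. Besides $1,\dots,n$, the MDP has $22+2=24$ states, with $54+2=56$ actions. □

**Proof of Corollary 2.** Under (5), for every $J$ condition (4) holds once $B$ is large enough. Apply Theorem 1 to a list of all elements of $\prod_x\{0,\dots,k_x-1\}$. Taking $\lfloor(m-56)/3\rfloor$ counters with three actions, or $n-24$ counters with $k$ actions, gives the two lower bounds. The upper bounds count all policies, using $k\le3^{k/3}$ for every positive integer $k$. For the last statement, take one two-action counter and an arbitrarily long alternating list. □

**Proof of Theorem 3.** Let $l_j$ be the least integer with $P\{N_j=l_j\}>0$. Put $s_0=0$ and $s_j=l_1+\dots+l_j$, so that $s_j\to\infty$. For $\theta\in\mathbb R^{n/2}$, let $Q_\theta$ be the block diagonal matrix whose $i$th block is the planar rotation by $\theta_i$. Let $u_0=\mathbf 1\in\mathbb R^n$.

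Fix an open orthant of $\mathbb R^n$ and a nonempty open set $U\subset\mathbb R^{n/2}$. For large $j$, the set $s_jU$ contains a cube of side $2\pi$. Hence the points $\theta\in U$ for which $Q_\theta^{s_j}u_0$ lies in the orthant form a nonempty open set.

Treating the orthants one after another, we obtain $J$ and a nonempty open set of $\theta$ for which the vectors $Q_\theta^{s_j}u_0$, $0\le j<J$, meet all $2^n$ open orthants. Outside a closed nowhere dense set of $\theta$, none of these vectors has a zero entry. Fix such a $\theta$, with rational sines and cosines, and decrease $J$ until it is minimal. Let $\phi^j$ be the sign vector of $Q_\theta^{s_{j-1}}u_0$. Then $\phi^1,\dots,\phi^J$ include all sign vectors, and $\phi^J$ differs from its predecessors.

Consider the signed system with actions $a\in\{-1,1\}$ and

$$f_{x,a}(u)=(Q_\theta u)(x)+\delta a\,u(x),\qquad x=1,\dots,n.$$

If $\delta>0$ and $u$ has no zero entry, then the sign vector of $u$ is strictly greedy. Since $M_\phi\to Q_\theta$ as $\delta\to0$, for small $\delta$ the system forces $\phi^1,\dots,\phi^J$ with depths in $[l_j,l_j]$. Lemma 5, with $\phi^*=\phi^J$ and $q=\min_{j\le J}P\{N_j=l_j\}$, gives the required MDP.

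Finally, suppose an MDP has $n$ states, all with two actions. The difference $d_x(v)$ of the two scores at $x$ is affine in $v$, and it is unchanged when a constant is added to $v$. The linear parts of $d_1,\dots,d_n$ are therefore dependent, so some nontrivial combination $\sum_x\eta_xd_x(v)$ is constant. If every policy could be selected without ties, this constant would be both positive and negative. □

The lower bounds in Theorem 4 use a chain in which each exact evaluation settles only one more state. Its first link is essentially the example of [7].

**Example 2.** The states are $0,1,2,\dots$, truncated as specified below. States 0 and 1 are absorbing, each with one action of reward zero. A state $x\ge2$ has two actions. *Exit* earns $-\gamma_x<0$ and moves to 0. *Continue* earns zero and moves to $x$ or $x-1$ with probability $1/2$ each. Let $\gamma_1=1$, $V_0(0)=0$ and $V_0(x)=-\gamma_x$ for $x\ge1$. Here $v^*=0$, so exiting is never optimal. For $i\ge1$, the states $0,\dots,i$ form a closed set with $2i$ state–action pairs. □

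**Proof of Theorem 4.** We may ignore the stopping test, since it succeeds only when the selected policy is optimal.

*The lower bound in (6).* We choose the numbers $\gamma_x$ successively so that

$$V_j(x)<0\ \text{ for } j<t_x,\qquad V_j(x)=0\ \text{ for } j\ge t_x,\tag{14}$$

and so that a state $x\ge2$ exits exactly in the iterations $j\le t_{x-1}$. For $x=1$, (14) follows from $V_j(1)=E[\beta^{N_j}]V_{j-1}(1)$.

Suppose these properties hold up to $x$ and that $t_x<\infty$. Choose

$$0<\gamma_{x+1}<\frac\beta2\min_{0\le j<t_x}|V_j(x)|.\tag{15}$$

In iterations $j\le t_x$, continuing at $x+1$ has score less than $-\gamma_{x+1}$. This state therefore exits and keeps the value $-\gamma_{x+1}$. In later iterations all lower states keep the value zero, and continuing has score $(\beta/2)V_{j-1}(x+1)>-\gamma_{x+1}$. Hence

$$V_j(x+1)=E[(\beta/2)^{N_j}]\,V_{j-1}(x+1)\qquad\text{for } j>t_x,$$

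which gives (14) for $x+1$.

If $t_i<\infty$, the states $0,\dots,i+1$ show that $I(2i+2)>t_i$. If $t_i=\infty$, let $x\le i$ be the first index with $t_x=\infty$. Replacing $t_x$ in (15) by an arbitrary integer $J$ makes state $x+1$ exit for $J$ iterations, so $I(2i+2)=\infty$. Now take $i=\lfloor m/2\rfloor-1$.

*The upper bound in (6).* Suppose that $t_{Hm}<\infty$ and that all policies up to this iteration are nonoptimal. Since $V_{t_1}$ is the value of a policy, $TV_{t_1}\ge V_{t_1}$.

Whenever $TV_{j-1}\ge V_{j-1}$, the vectors $T_{\phi^j}^\nu V_{j-1}$ are nondecreasing in $\nu$ and converge to $v_{\phi^j}$. Since $T_{\phi^j}$ is affine, it follows that

$$TV_{j-1}\le V_j\le v_{\phi^j}\le v^*,\qquad TV_j\ge T_{\phi^j}V_j\ge V_j.$$

Put $e_j=\|v^*-V_j\|$. By induction, $\|v^*-v_{\phi^j}\|\le e_j$ and $e_{j+1}\le\beta e_j$ for all $j\ge t_1$.

Let $\Delta(x,a)\ge0$ be $v^*(x)$ minus the score of $a$ with respect to $v^*$. Then $v^*-v_\phi$ is the expected discounted sum of the $\Delta$'s under $\phi$, so

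$$(1-\beta)\|v^*-v_\phi\|\le\max_x\Delta(x,\phi(x))\le\|v^*-v_\phi\|.$$

At an exact iteration $t\le t_{Hm}$, the policy $\phi^t$ therefore uses a pair with $\Delta\ge(1-\beta)e_t>0$. No policy $\phi^j$ with $j\ge t+H$ uses this pair, because $e_j\le\beta^He_t<(1-\beta)e_t$. The iterations $t_H,t_{2H},\dots,t_{mH}$ thus yield $m$ distinct pairs with $\Delta>0$. This is impossible, since optimal actions have $\Delta=0$.

*The equivalence.* By (6), (c) implies (a), and (a) implies (b) because $D\le I$. For the remaining implication we first show that, if $t_i<\infty$ and $1\le R\le2^n$, then

$$t_{i+1}-t_i>2R(4n+1)\quad\Longrightarrow\quad D(2i+3n+80)\ge R.\tag{16}$$

Apply Theorem 1 with discount factor $\beta/2$, with $n$ two-action counters, and with a list of $R$ distinct elements. Here $J=2R(4n+1)$. None of the iterations $t_i+1,\dots,t_i+J$ is exact, so $B$ can be chosen to make $N_{t_i+1},\dots,N_{t_i+J}$ satisfy (4). Call the resulting MDP $\mathcal M$.

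Adding a constant to all rewards of $\mathcal M$, or multiplying them by a positive constant, changes neither the policies selected from $V_0=0$ nor the optimal policies. We may thus assume that all its rewards lie in $(0,\gamma_{i+1})$, with $\gamma_{i+1}$ as in (15).

Form an MDP with discount factor $\beta$ from disjoint copies of $\mathcal M$ and of the states $0,\dots,i$ of Example 2. Halve each transition probability of $\mathcal M$, and send the remaining probability $1/2$ to chain state $i$. Give each state of $\mathcal M$ the initial value zero and an additional exit action, which earns zero and moves to chain state 0. The number of state–action pairs is

$$2i+(2n+56)+(n+24)=2i+3n+80.$$

In iterations $j\le t_i$, the original actions of $\mathcal M$ have negative scores by (15). All states of $\mathcal M$ therefore exit and keep the value zero. These policies are nonoptimal, because the optimal values on $\mathcal M$ are positive.

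After iteration $t_i$, the chain keeps the value zero. The values on $\mathcal M$ stay nonnegative, so its original actions have positive scores and its exits are never selected. The run on $\mathcal M$ is then exactly the run with discount factor $\beta/2$ started from zero. The policies it selects also have the same values on $\mathcal M$ as in that problem. The next $J$ policies are therefore nonoptimal and include $R$ distinct ones. This proves (16).

Now assume (b), say $D(m)\le m^d$ for all $m\ge2$, with $d$ a positive integer. By Corollary 2, $t_1<\infty$. Choose $n_0$ such that $(5n+80)^d<2^n$ for all $n\ge n_0$. Given $t_i<\infty$, put $n=i+n_0$ and $R=(5n+80)^d+1$. Then $R\le2^n$ and $D(2i+3n+80)<R$, so (16) gives

$$t_{i+1}-t_i\le2R(4n+1)=O(i^{d+1}).$$

Hence every $t_i$ is finite and $t_i=O(i^{d+2})$, which is (c). □
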